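\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Dis}{\operatorname{Dis}}
\title{Minimax Rates, Spectral Barriers, and Single-Session Calibration for Inverse Weights in a One-Dimensional Reciprocal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
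\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the inverse weight $(\Sigma+G+GSG)^{-1}$ of a relaxed inverse problem can be calibrated when $G$ is the Green matrix of a one-dimensional Dirichlet problem at $m$ equispaced points. The coefficient is measurable with known positive bounds. Each of $n$ sessions records all $m^2$ responses with independent Gaussian errors. For $S=0$, Khoramian's mean-square bound for this protocol has order $m^2/n$.

For every well-conditioned $\Sigma$ and bounded positive-semidefinite $S$, with no commutation assumption, we find the minimax risks up to constants. When the noise level and the scale of $\Sigma$ are fixed and $m$ is large, the squared operator-norm risk has order $\min\{m^{-1/3}n^{-2/3},n^{-1}\}$, and the squared Frobenius risk is $\sqrt m$ times larger. The lower bounds hold for every sequential allocation of the readings. In particular, one session calibrates the weight in operator norm with the optimal error $m^{-1/6}$.

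For scalar $\Sigma$ and $S$, we also find the order of the best risk among orthogonally equivariant estimators, which include all eigenvalue shrinkage rules. When $S=0$, the session threshold for Frobenius consistency is $m^2$ for positive-semidefinite projection, $m^{5/3}$ for the best equivariant estimator, and $m^{1/4}$ without restriction.
\end{abstract}
\noindent\textbf{Keywords:} inverse problems; source relaxation; calibration; Green matrices; minimax lower bounds; equivariance.

\section{Introduction}
\subsection{The calibrated object}
Consider $-(cu')'=\delta_{x_j}$ on $(0,1)$ with zero boundary values. Put $M=m+1$ and $x_i=i/M$, and let $r_i=\int_0^{x_i}c^{-1}\,dx$ be the cumulative resistance. The response at $x_i$ is
\begin{equation}\label{eq:green}
 G_{ij}=r_{\min(i,j)}-\frac{r_ir_j}{r_M},\qquad 1\le i,j\le m.
\end{equation}
Eliminating a quadratically penalized state perturbation leads to least squares with a weight proportional to
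\begin{equation}\label{eq:weight}
 W=\rho\,(\Sigma+G+GSG)^{-1};
\end{equation}
see \cite{vLY,Kh}. Here $\Sigma$ is a measurement weight of scale $\rho$, and $S\succeq0$ parameterizes the penalty. The choice $\Sigma=\rho I$, $S=0$ gives $W=(I+G/\rho)^{-1}$.

Since $c$ is unknown, $W$ has to be estimated before it can be frozen for reconstruction. A calibration session costs $m$ excitations and $m^2$ readings. We ask how many sessions are necessary, and how the answer depends on $m$, $\rho$, and $S$.

\subsection{Earlier work and the new step}
\paragraph{Closest antecedent.}
Van Leeuwen and Yang \cite{vLY} derive the weight $(I+G/\rho)^{-1}$ and observe that in this model the Gram matrix equals the response matrix. Khoramian \cite{Kh} introduces repeated noisy sessions, estimates $G+GSG$ by a cross-replicate statistic, and projects onto the positive-semidefinite (PSD) cone. Corollary~8.4 of \cite{Kh} bounds the mean-square Frobenius error of the resulting weight. For $S=0$ and reading variance $\tau^2$, the bound has order $m^2\tau^2/(\rho^2n)$. Proposition~8.5 there transfers it to the frozen reconstruction. That paper proves no lower bound, and its Section~8.5 leaves efficient design, shrinkage, and structured estimators undecided. We settle these three comparisons, up to constants, for the reciprocal protocol with Gaussian errors; the shrinkage comparison assumes scalar $\Sigma$ and $S$.

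\paragraph{Related estimation problems.}
Chen and Sanz-Alonso give rates for learning pseudo-differential operators from noisy data \cite{CS1}, and minimax rates for unstructured operators between Sobolev spaces \cite{CS2}. Vaish and Maury \cite{VM} prove sharp bounds, including for sequential designs, for recovering a one-dimensional coefficient of bounded variation under deterministic errors. Our target is different. It is a nonlinear function of $G$ whose sensitivity changes with $m$ and $\rho$, and the coefficient has no regularity. We know of no earlier minimax result for \eqref{eq:weight}.

\paragraph{Borrowed tools.}
The exponent $2/3$ is that of Lipschitz regression, and we use the usual Assouad and Fano arguments \cite{Ts}. Averaging divergences over a hypercube to cover sequential designs follows \cite{ACD}. The logarithmic cost of getting every coordinate right is familiar from noisy computation \cite{FRPU}. The equivariant Cram\'er--Rao argument in Section~\ref{sec:equivariant} is adapted from Wahl \cite{Wahl}. The matching upper bound is a standard soft-thresholding estimate; compare \cite{KLT}.

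\paragraph{The new step.}
We compare distances between weights with local mean-square distances between resistance vectors. The upper comparison is global, and the reverse comparison holds on a family of oscillatory perturbations. Both have constants independent of $\norm G_2$ and uniform over bounded $S$. Direct perturbation of $G+GSG$ does not give this, because $\norm G_2$ grows like $m$ and $S$ may mix the large and small eigenspaces of $G$.

\subsection{Results and their range}
Theorem~\ref{thm:minimax} gives both minimax risks as functions of $m,n,\tau,\rho$, for $b_0^2/M\le\rho\le M$ with a constant $b_0$. Up to constants, this is the range of the spectrum of $G$. The rates are the same for every $\Sigma$ comparable to $\rho I$ and every $S$ of size $O(1/\rho)$. Full sessions are optimal, up to constants, among sequential designs. Corollary~\ref{cor:frozen} shows that the operator-norm rate is also the optimal rate for the worst-case displacement of a frozen reconstruction. Theorem~\ref{thm:equivariant} and Proposition~\ref{prop:psd} treat equivariant estimators and PSD projection.

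Table~\ref{tab:sessions} lists the consequences. The bound of \cite{Kh} has the right order for its own estimator when $S=0$ and $n\ge m$. Changing the estimator gains a power of $m$, and part of that gain is out of reach of every eigenvalue shrinkage rule.

\begin{table}[ht]
\centering\small
\caption{Necessary and sufficient conditions for the worst-case mean-square error of the weight to vanish as $m\to\infty$, with $\rho,\tau$ fixed.}
\label{tab:sessions}
\begin{tabular}{@{}llll@{}}
\toprule
Estimator & Geometry & Frobenius norm & Operator norm\\
\midrule
PSD projection \cite{Kh} & $\Sigma=\rho I$, $S=0$ & $n/m^2\to\infty$ & $n/m\to\infty$\\
Best equivariant & $\Sigma=\rho I$, bounded scalar $S$ & $n/m^{5/3}\to\infty$ & $n/m\to\infty$\\
Best overall & Assumption~\ref{ass:geometry} & $n/m^{1/4}\to\infty$ & any $n\ge1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setting and notation}
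\subsection{Resistances, fluxes, and scales}
Fix $\Lambda>1$ and $\kappa\ge1$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on these two numbers. We write $\norm\cdot_2$ for the Euclidean or operator norm and $\norm\cdot_F$ for the Frobenius norm. The subscript $\bullet$ stands for either $2$ or $F$. From now on, a prime marks a second configuration.

The coefficient is any measurable function with $\Lambda^{-1}\le c\le\Lambda$. With $r_0=0$, the possible resistance vectors form the polytope
\[
 \cP=\{r\in\R^M:\ \Lambda^{-1}\le M(r_l-r_{l-1})\le\Lambda\ \text{ for }1\le l\le M\}.
\]
Define
\[
 k=\sqrt{M/\rho},\qquad b=\sqrt{\rho M},\qquad\text{so that}\qquad kb=M,\quad b/k=\rho.
\]
Roughly $k$ eigenvalues of $G$ exceed $\rho$, and $b$ is the corresponding length in grid points.

\begin{assumption}[Admissible geometry]\label{ass:geometry}
We have $k\ge1$ and $b\ge b_0$, where $b_0=b_0(\Lambda,\kappa)$ is a sufficiently large constant. The known symmetric matrices $\Sigma,S$ satisfy
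\[
 \rho I\preceq\Sigma\preceq\kappa\rho I,\qquad 0\preceq S\preceq\kappa\rho^{-1}I.
\]
\end{assumption}
This assumption is in force throughout. Note that $M\ge b\ge b_0$. With $H=G/\rho$, $\Sigma_1=\Sigma/\rho$, and $S_1=\rho S$,
\begin{equation}\label{eq:normalized}
 W=(\Sigma_1+H+HS_1H)^{-1},\qquad 0\prec W\preceq I.
\end{equation}
We write $G(r),H(r),W(r)$ when the configuration matters.

For $f\in\R^m$, let $u=Gf$, set $u_0=u_M=0$, and define the flux $\phi_l=(u_l-u_{l-1})/(r_l-r_{l-1})$ for $1\le l\le M$. Formula \eqref{eq:green} gives $\phi_l=\sum_{j\ge l}f_j-r_M^{-1}\sum_jr_jf_j$. Hence
\begin{equation}\label{eq:flux}
 \phi_i-\phi_{i+1}=f_i,\qquad
 f^TGf=\sum_{l=1}^M(r_l-r_{l-1})\phi_l^2=\sum_{l=1}^M\frac{(u_l-u_{l-1})^2}{r_l-r_{l-1}}.
\end{equation}
Thus, in Loewner order, $G^{-1}$ is within a factor $\Lambda$ of $M$ times the Dirichlet second-difference matrix. The latter matrix has eigenvalues $4\sin^2(\pi j/2M)$. The eigenvalues of $H$, in decreasing order, therefore satisfy
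\begin{equation}\label{eq:eigen}
 \frac{k^2}{\pi^2\Lambda j^2}\le\lambda_j\le\frac{\Lambda k^2}{4j^2}.
\end{equation}
The PSD matrix $\Sigma_1^{-1}-W$ is bounded above by $I$ and by $\Sigma_1^{-1}(H+\kappa H^2)\Sigma_1^{-1}$. Its $j$th eigenvalue is at most $\min\{1,\lambda_j+\kappa\lambda_j^2\}$, so
\begin{equation}\label{eq:diameter}
 \norm{\Sigma_1^{-1}-W}_F^2\lesssim k.
\end{equation}

\subsection{Acquisition and risk}
\begin{assumption}[Gaussian readings]\label{ass:noise}
A reading at the pair $(i,j)$ returns $G_{ij}$ plus a fresh $\cN(0,\tau^2)$ error, with $\tau>0$ known. A session reads each ordered pair once.
\end{assumption}
Session $s$ produces a matrix $Y_s$ and the symmetric replicate $X_s=(Y_s+Y_s^T)/2$, as in \cite[Section~5.3]{Kh}. A \emph{sequential design} makes $nm^2$ readings, choosing each pair from the earlier readings and independent randomness. Taking $n$ sessions is one such design. Set
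\[
 \Risk_\bullet=\inf\ \sup_{r\in\cP}\E\norm{\widehat W-W(r)}_\bullet^2,
\]
with the infimum over all sequential designs and all estimators. The rates are expressed through
\begin{equation}\label{eq:delta}
 \delta=\frac{\tau^2}{n\rho^{3/2}M^{1/2}}=\frac{\tau^2k^3}{nM^2},\qquad
 \psi=\min\{1,\ \delta^{2/3},\ b\delta\}.
\end{equation}

\section{Perturbation of the structured weight}
The following algebraic statement makes no use of the elliptic model.

\begin{proposition}[Comparison without commutativity]\label{prop:algebra}
Let $H,H'\succeq0$ be arbitrary, with weights $W,W'$ given by \eqref{eq:normalized}. Put $\Delta=H-H'$, $R=(I+H)^{-1/2}$, and $R'=(I+H')^{-1/2}$. Then
\begin{equation}\label{eq:alg-upper}
 \norm{W-W'}_\bullet\lesssim\norm{R'\Delta R}_\bullet\le\norm\Delta_\bullet.
\end{equation}
If $P$ and $P'$ each have orthonormal columns and $\norm{HP}_2,\norm{H'P'}_2\le\theta\le1$, then
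\begin{equation}\label{eq:alg-lower}
 \norm{P'^T\Delta P}_\bullet\lesssim\norm{W-W'}_\bullet+\theta\norm{R'\Delta R}_\bullet.
\end{equation}
\end{proposition}
\begin{proof}
Since $W^{-1}$ dominates both $I+H$ and $HS_1H$,
\begin{equation}\label{eq:halves}
 \norm{R^{-1}W^{1/2}}_2\le1,\qquad \norm{(I+S_1H)W^{1/2}}_2\le1+\sqrt\kappa.
\end{equation}
For every matrix $X$ with $m$ rows,
\begin{equation}\label{eq:graph}
 \norm{R^{-1}X}_2\le\norm{(I+H)X}_2\le\norm X_2+\norm{HX}_2.
\end{equation}
Set $Q=(I+S_1H)W$. By \eqref{eq:halves}, the matrices $Q$, $R^{-1}W$, and $R^{-1}Q^T$ have operator norm $\lesssim1$. Moreover $HQ=I-\Sigma_1W$, so \eqref{eq:graph} gives $\norm{R^{-1}Q}_2\lesssim1$. The same bounds hold with primes.

We have $W^{-1}-W'^{-1}=\Delta+\Delta S_1H+H'S_1\Delta$. The resolvent identity becomes
\begin{equation}\label{eq:resolvent}
 W'-W=W'\Delta Q+Q'^T\Delta W-W'\Delta W.
\end{equation}
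Inserting $\Delta=R'^{-1}(R'\Delta R)R^{-1}$ proves \eqref{eq:alg-upper}.

Next put $U=W\Sigma_1P$ and $V=Q\Sigma_1P=(I+S_1H)U$. From $W\Sigma_1=I-Q^TH$ we obtain
\begin{align*}
 U-P&=-Q^THP,\\
 V-P&=S_1HP-(I+S_1H)W(I+HS_1)HP,\\
 H(V-P)&=\Sigma_1(P-U)-HP.
\end{align*}
With \eqref{eq:halves} and \eqref{eq:graph}, these identities give
\[
 \norm{R^{-1}(U-P)}_2+\norm{R^{-1}(V-P)}_2\lesssim\theta,\qquad \norm{R^{-1}P}_2\le2.
\]
Define $U',V'$ likewise. By \eqref{eq:resolvent},
\[
 P'^T\Sigma_1(W'-W)\Sigma_1P=U'^T\Delta V+V'^T\Delta U-U'^T\Delta U.
\]
Each of the three products on the right differs from $P'^T\Delta P$ by a matrix of norm $\lesssim\theta\norm{R'\Delta R}_\bullet$. Their coefficients sum to one, and the left side has norm at most $\kappa^2\norm{W-W'}_\bullet$. This proves \eqref{eq:alg-lower}.
\end{proof}

\section{Resistance geometry of the weight}
\subsection{A global upper comparison}
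Partition $\{1,\dots,m\}$ into intervals $J_\nu$, called \emph{windows}, with $b/4\le\abs{J_\nu}\le b$. There are at most $4k$ of them. Define two norms on $\R^M$ by
\[
 N_F(d)^2=d_M^2+\frac1b\sum_{i=1}^md_i^2,\qquad
 N_2(d)^2=d_M^2+\frac1b\max_\nu\sum_{i\in J_\nu}d_i^2.
\]

\begin{proposition}[Stability in the resistance]\label{prop:upper}
For $r,r'\in\cP$, with $H=H(r)$ and $H'=H(r')$,
\begin{equation}\label{eq:res-upper}
 \norm{W(r)-W(r')}_\bullet\lesssim\norm{R'\Delta R}_\bullet\lesssim k\,N_\bullet(r-r').
\end{equation}
\end{proposition}
\begin{proof}
The first inequality is \eqref{eq:alg-upper}. For the second, let $f=Rz$ and let $\phi$ be its flux in configuration $r$. By \eqref{eq:flux},
\[
 \norm f_2^2+b^{-2}\norm\phi_2^2\le\Lambda f^T(I+H)f=\Lambda\norm z_2^2.
\]
Let $\Phi_\nu=\max_{i\in J_\nu}\max\{\abs{\phi_i},\abs{\phi_{i+1}}\}$. Since $\Phi_\nu\le\min_{J_\nu}\abs{\phi_i}+\sum_{J_\nu}\abs{f_i}$, Cauchy--Schwarz gives
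\begin{equation}\label{eq:sobolev}
 \sum_\nu\Phi_\nu^2\le\frac8b\norm\phi_2^2+2b\norm f_2^2\le8\Lambda b\norm z_2^2.
\end{equation}
In particular, each functional $z\mapsto\phi_l$ has norm $\lesssim\sqrt b$.

Let $f'=R'z'$, with flux $\phi'$ in configuration $r'$, and put $d=r-r'$. Two summations by parts give
\begin{equation}\label{eq:parts}
 f'^T(G-G')f=\sum_{l=1}^M(d_l-d_{l-1})\phi_l\phi_l'
 =d_M\phi_M\phi_M'+\sum_{i=1}^mf_i'd_i\phi_{i+1}+\sum_{i=1}^mf_id_i\phi_i'.
\end{equation}
Regard the last three terms as bilinear forms in $(z',z)$. The first has rank at most one and norm $\lesssim b\abs{d_M}$. By \eqref{eq:sobolev}, the map $z\mapsto(d_i\phi_{i+1})_{i\le m}$ has squared Frobenius norm $\lesssim b\sum_id_i^2$ and squared operator norm $\lesssim b\max_\nu\sum_{J_\nu}d_i^2$. As $\norm{R'}_2\le1$, these bounds apply to the second form. The third is treated in the same way. Thus $\norm{R'(G-G')R}_\bullet\lesssim bN_\bullet(d)$. Divide by $\rho=b/k$.
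\end{proof}
The right side of \eqref{eq:res-upper} involves no increments of $r-r'$. The weight can therefore be recovered without recovering the coefficient.

\subsection{A separated family}
We now construct perturbations that no admissible $S$ can conceal. Let $0<\gamma\le1/200$ be a constant to be fixed below, and put $L=\lfloor\gamma b\rfloor$. We require $b_0\ge3/\gamma$, so that $L\ge3$.

Place $N=\lfloor m/(4L)\rfloor\ge16k$ disjoint \emph{blocks} in $\{1,\dots,m\}$. Each block consists of four consecutive intervals $I_1,I_2,I_3,I_4$ of length $L$. Given an integer
\[
 1\le\ell\le\ell_{\max}:=\lfloor(L-1)/2\rfloor,
\]
place in each $I_2$ exactly $\lfloor L/(2\ell+1)\rfloor$ disjoint \emph{cells} of $2\ell+1$ consecutive indices. Number all cells by $a=1,\dots,T$. For a cell with center $i_a$, let $t_a(i)=(1-\abs{i-i_a}/\ell)_+$. For $\omega\in\{0,1\}^T$ and $0<\zeta\le(1-\Lambda^{-1})\ell/M$, define
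\begin{equation}\label{eq:cube}
 r_i^\omega=\frac iM+\zeta\sum_a\omega_at_a(i),\qquad D=\frac{k^2\zeta^2\ell}{b}.
\end{equation}
Then $r^\omega\in\cP$ and $r_M^\omega=1$. By varying $\zeta$, we can give $D$ any value in $(0,(1-\Lambda^{-1})^2(\ell/b)^3]$.

\begin{proposition}[Separation for every geometry]\label{prop:separation}
There is $\gamma=\gamma(\Lambda,\kappa)$ with the following property. If $\omega$ and $\omega'$ differ in $h_\nu$ cells of block $\nu$, then
\[
 \norm{W(r^\omega)-W(r^{\omega'})}_F^2\gtrsim D\sum_\nu h_\nu,\qquad
 \norm{W(r^\omega)-W(r^{\omega'})}_2^2\gtrsim D\max_\nu h_\nu.
\]
\end{proposition}
\begin{proof}
Until $\gamma$ is fixed, implied constants do not depend on it. Write $r=r^\omega$, $r'=r^{\omega'}$, and $d=r-r'$.

\emph{Localized vectors.} Suppose that $g$ is supported in an interval $I$ of length at most $4L$, and that $\sum g_j=\sum g_jr_j=0$. By \eqref{eq:green},
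\begin{equation}\label{eq:local}
 (G(r)g)_i=\sum_{j<i}(r_j-r_i)g_j.
\end{equation}
This vanishes outside $I$. Since $\abs{r_j-r_i}\le4\Lambda L/M$ on $I$,
\begin{equation}\label{eq:theta}
 \norm{H(r)g}_2\le\frac{16\Lambda L^2}{\rho M}\norm g_2\le\theta\norm g_2,\qquad\theta:=16\Lambda\gamma^2.
\end{equation}

In block $\nu$, let $\bar r_s$ be the average of $r$ on $I_s$ and take
\[
 g_\nu=\mathbf 1_{I_1}-(1+\sigma)\mathbf 1_{I_3}+\sigma\mathbf 1_{I_4},\qquad
 \sigma=\frac{\bar r_3-\bar r_1}{\bar r_4-\bar r_3}\in(0,2\Lambda^2].
\]
It satisfies both moment conditions for $r$, and $\norm{g_\nu}_2^2\asymp L$. Among unit vectors supported in $I_2$ and satisfying the two moment conditions for $r'$, choose $f_\nu$ maximizing $\abs{\sum_i(f_\nu)_id_i}$. Such vectors exist because $L\ge3$.

The vector $G(r')f_\nu$ is supported in $I_2$, where $g_\nu$ vanishes. On $I_2$, formula \eqref{eq:local} gives $(G(r)g_\nu)_i=L(\bar r_1-r_i)$. Consequently
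\begin{equation}\label{eq:test}
 \abs{f_\nu^T(G(r)-G(r'))g_\nu}
 =L\operatorname{dist}\bigl(d|_{I_2},\ \operatorname{span}\{\mathbf 1_{I_2},r'|_{I_2}\}\bigr).
\end{equation}

\emph{Distance from monotone sequences.} Every element of this span is monotone. On one half of a cell, including the center, a given monotone sequence and the signed tent $\pm t_a$ are oppositely ordered. Their covariance on that half is nonpositive. Their squared distance is therefore at least the centered sum of squares of the tent there, which is $(\ell+1)(\ell+2)/(12\ell)\ge\ell/12$. The squared distance in \eqref{eq:test} is thus at least $h_\nu\zeta^2\ell/12$.

\emph{Conclusion.} Let $P$ have columns $g_\nu/\norm{g_\nu}_2$, and let $P'$ have columns $f_\nu$. The columns of each of $P,P',HP,H'P'$ have disjoint supports. Hence $P$ and $P'$ have orthonormal columns, and $\norm{HP}_2,\norm{H'P'}_2\le\theta$. Since $L\ge\gamma b/2$,
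\[
 (P'^T\Delta P)_{\nu\nu}^2\gtrsim\rho^{-2}L\ell\zeta^2h_\nu\gtrsim\gamma Dh_\nu.
\]
Let $h$ denote $\sum_\nu h_\nu$ in the Frobenius case and $\max_\nu h_\nu$ in the operator case. We have $\norm{t_a}_2^2\le\ell$, and a window meets $\lesssim\gamma^{-1}$ blocks. So $k^2N_\bullet(d)^2\lesssim\gamma^{-1}Dh$. For $\theta\le1$, inequalities \eqref{eq:alg-lower} and \eqref{eq:res-upper} now give
\[
 \gamma^{1/2}\sqrt{Dh}\lesssim\norm{W(r)-W(r')}_\bullet+\gamma^{3/2}\sqrt{Dh}.
\]
Fix $\gamma$ small enough to absorb the last term.
\end{proof}
With this choice of $\gamma$, we have $N\asymp k$, $\ell_{\max}\asymp b$, and $T\asymp kb/\ell$.

\section{Minimax calibration and frozen reconstruction}
\subsection{The two minimax risks}
\begin{theorem}[Optimal calibration of the inverse weight]\label{thm:minimax}
Under Assumptions~\ref{ass:geometry} and~\ref{ass:noise}, for every $n\ge1$ and every admissible pair $(\Sigma,S)$,
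\begin{equation}\label{eq:minimax}
 \Risk_F\asymp k\psi,\qquad \Risk_2\asymp\min\{1,\ \psi+\delta\log(2k)\}.
\end{equation}
For each norm, the upper bound is attained from $n$ full sessions by a weight $W(\widehat r)$, where $\widehat r\in\cP$ is computed without using $\Sigma$ or $S$.
\end{theorem}

\begin{proof}[Proof of the upper bounds]
A fixed $\widehat r\in\cP$ has squared Frobenius error $\lesssim k$ by \eqref{eq:diameter}, and operator error at most $1$. It remains to treat $\delta\le1$. Let $\bar Y$ be the average of the sessions.

\emph{Three global parameters.} Split $\{1,\dots,m\}$ into consecutive intervals $B_1,\dots,B_4$ whose lengths differ by at most one. Let $p_s$ be the average of $r_i/r_M$ on $B_s$. Then $p_1$, $p_3-p_2$, and $1-p_4$ are all $\gtrsim1$. For $s<t$, the average of $G$ on $B_s\times B_t$ is $g_{st}=r_Mp_s(1-p_t)$. Direct substitution gives
\[
 \alpha:=\frac1{1-p_4}=\frac{g_{12}g_{34}-g_{13}g_{24}}{g_{14}(g_{34}-g_{24})},\qquad
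 \beta:=\frac1{p_1}=\frac{g_{12}g_{34}-g_{13}g_{24}}{g_{14}(g_{12}-g_{13})},\qquad
 r_M=\alpha\beta g_{14}.
\]
Both denominators have a positive lower bound depending only on $\Lambda$. Estimate each $g_{st}$ by the corresponding average of $\bar Y$, clipped to $[0,\Lambda]$. Substitute these estimates, raising a denominator to its lower bound whenever it falls below it. This defines bounded Lipschitz functions $\widehat\alpha,\widehat\beta,\widetilde r_M$ of the averages, which are exact for noiseless data. Hence
\[
 \varepsilon:=\abs{\widehat\alpha-\alpha}+\abs{\widehat\beta-\beta}+\abs{\widetilde r_M-r_M}
 \quad\text{satisfies}\quad\E\varepsilon^2\lesssim\frac{\tau^2}{nM^2}=\frac\delta{k^3}.
\]

\emph{Local averaging.} For $i\in B_1\cup B_2$, let $y_i$ be the average of row $i$ of $\bar Y$ over $B_4$. For $i\in B_3\cup B_4$, average over $B_1$ instead. On the two halves, respectively,
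\[
 y_i=r_i/\alpha+\xi_i,\qquad y_i=(r_M-r_i)/\beta+\xi_i.
\]
The $\xi_i$ are independent centered Gaussians of variance $\lesssim\tau^2/(nM)=\delta b/k^2$.

Put $\ell=\max\{1,\lfloor b\delta^{1/3}\rfloor\}\le b$. Divide each half into intervals, called bins, with lengths in $[\ell/4,\ell]$. Let $\bar y_i$ and $\bar\xi_i$ be averages over the bin containing $i$. Define $\widetilde r_i=\widehat\alpha\bar y_i$ on the first half and $\widetilde r_i=\widetilde r_M-\widehat\beta\bar y_i$ on the second. Then
\[
 \abs{\widetilde r_i-r_i}\lesssim\varepsilon+\frac{\ell-1}M+\abs{\bar\xi_i}.
\]
A window meets at most $q=\lceil6b/\ell\rceil$ bins. So $k^2b^{-1}\sum_{J_\nu}\bar\xi_i^2$ is stochastically dominated by a constant multiple of $\delta\chi_q^2$. Since $\E\exp(\chi^2_q/4)=2^{q/2}$, Jensen's inequality bounds the expected maximum over the windows by a constant times $\delta(q+\log(4k))$. It follows that
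\begin{align*}
 k^2\,\E N_F(\widetilde r-r)^2&\lesssim k\Bigl\{\frac{(\ell-1)^2}{b^2}+\frac{\delta b}\ell\Bigr\}\lesssim k\psi,\\
 k^2\,\E N_2(\widetilde r-r)^2&\lesssim\frac{(\ell-1)^2}{b^2}+\frac{\delta b}\ell+\delta\log(2k)\lesssim\psi+\delta\log(2k).
\end{align*}

\emph{Admissibility.} Let $\widehat r$ minimize $N_\bullet(\,\cdot-\widetilde r)$ over $\cP$, with ties broken by least Euclidean norm. This is a convex program, and $N_\bullet(\widehat r-r)\le2N_\bullet(\widetilde r-r)$. Proposition~\ref{prop:upper} gives both upper bounds.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Fix a sequential design and an estimator $\widehat W$, and use the family \eqref{eq:cube}. Let $\mathbb P_\omega$ be the law of the whole record under $r^\omega$. Write $\omega^a$ for $\omega$ with bit $a$ flipped.

\emph{Information.} For $i\le j$ we have $G_{ij}=r_i(1-r_j)$, with $0\le r_i,r_j\le1$. Flipping bit $a$ changes this entry by at most $\zeta(t_a(i)+t_a(j))$. The squares of these changes, summed over $a$, are at most $4\zeta^2$, whichever pair is read. The chain rule for relative entropy therefore gives
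\[
 \sum_a\KL(\mathbb P_\omega\,\|\,\mathbb P_{\omega^a})\le\frac{2nm^2\zeta^2}{\tau^2}\le\frac{2k^3\zeta^2}\delta
\]
for every $\omega$. Since $T\asymp kb/\ell$, the average $\bar K$ of these divergences over $(\omega,a)$ satisfies
\begin{equation}\label{eq:information}
 \bar K\lesssim D/\delta.
\end{equation}
Let $\widehat\omega$ index a weight in the family nearest to $\widehat W$ in the norm under consideration. Then
\begin{equation}\label{eq:decode}
 \norm{\widehat W-W(r^\omega)}_\bullet\ge\tfrac12\norm{W(r^{\widehat\omega})-W(r^\omega)}_\bullet.
\end{equation}
We take $\omega$ uniformly distributed.

\emph{The term $\psi$.} Choose $\ell=\min\{\ell_{\max},\max\{1,\lfloor b\delta^{1/3}\rfloor\}\}$. Let $D$ be a small constant times $\min\{(\ell/b)^3,\delta\}$, so that $\bar K\le1/2$. By Pinsker's inequality,
\[
 \mathbb P_\omega(\widehat\omega_a\ne\omega_a)+\mathbb P_{\omega^a}(\widehat\omega_a=\omega_a)
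 \ge1-\sqrt{\KL(\mathbb P_\omega\,\|\,\mathbb P_{\omega^a})/2}.
\]
Averaging and applying Jensen's inequality shows that the expected number of wrong bits is at least $T/4$. Use \eqref{eq:decode}, Proposition~\ref{prop:separation}, and $\max_\nu h_\nu\ge N^{-1}\sum_\nu h_\nu$ to obtain
\[
 \Risk_F\gtrsim DT\asymp k\,\frac{Db}\ell,\qquad \Risk_2\gtrsim\frac{DT}N\asymp\frac{Db}\ell.
\]
If $b\delta^{1/3}<1$, then $\ell=1$ and $Db/\ell\asymp b\delta$. Otherwise $Db/\ell\asymp(\ell/b)^2\asymp\min\{1,\delta^{2/3}\}$. In both cases $Db/\ell\asymp\psi$.

\emph{The logarithmic term.} Now take $\ell=\ell_{\max}$, and recall that $T\ge N\ge16k$. Let $D$ be a small constant times $\min\{1,\delta\log T\}$, so that $\bar K\le\frac14\log T$. Draw $a$ uniformly and independently of $\omega$. Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $(\omega,a)$ and the record, when the record is drawn from $\mathbb P_\omega$ and from $\mathbb P_{\omega^a}$, respectively. Then $\KL(\mathbb P\,\|\,\mathbb Q)=\bar K$.

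Under $\mathbb Q$, the index $a$ is independent of the pair formed by $\omega^a$ and the record. Hence $\mathbb Q(\widehat\omega=\omega)\le1/T$. Data processing gives
\[
 \bar K\ge\mathbb P(\widehat\omega=\omega)\log T-\log2,
\]
so $\mathbb P(\widehat\omega=\omega)\le1/2$. By \eqref{eq:decode} and Proposition~\ref{prop:separation}, $\Risk_2\gtrsim D\gtrsim\min\{1,\delta\log(2k)\}$. Together with $\Risk_2\gtrsim\psi$, this proves \eqref{eq:minimax}.
\end{proof}

For fixed $\rho,\tau$ and large $m$, both $k$ and $b$ have order $\sqrt m$, and $\delta$ has order $n^{-1}m^{-1/2}$. The logarithmic term is then negligible. With constants now also depending on $\rho$ and $\tau$,
\begin{equation}\label{eq:fixed}
 \Risk_2\asymp\min\{m^{-1/3}n^{-2/3},\ n^{-1}\},\qquad
 \Risk_F\asymp\min\{m^{1/6}n^{-2/3},\ m^{1/2}n^{-1}\}.
\end{equation}

\begin{remark}[Learned geometry and weaker noise assumptions]
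The estimate $\widehat r$ does not involve $(\Sigma,S)$, and \eqref{eq:diameter} and \eqref{eq:res-upper} are deterministic. At a given $\rho$, the upper bounds therefore hold with the supremum over admissible $(\Sigma,S)$ inside the expectation. These matrices may be learned from the calibration sessions themselves, a case excluded in \cite{Kh}. The Frobenius upper bound needs only centered, uncorrelated reading errors of variance at most $\tau^2$.
\end{remark}

\subsection{Displacement of the frozen estimator}
A \emph{normalized frozen problem} for $W$ consists of a nonempty compact convex set $\mathcal Z\subset\R^p$, a residual $e$ with values in $\R^m$, and a penalty $\mathcal R$. Both maps are $C^1$ near $\mathcal Z$, and for some $\mu>0$ we require that
\[
 F_W(z)=\tfrac12e(z)^TWe(z)+\mathcal R(z)\ \text{ be $\mu$-strongly convex on $\mathcal Z$},\qquad
 \sup_{\mathcal Z}\norm e_2\,\sup_{\mathcal Z}\norm{De}_2\le\mu.
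\]
These are the hypotheses of \cite[Proposition~8.5]{Kh}, with its stability constant at most one. For $\widehat W\succeq0$, let $\Dis(\widehat W,W)$ be the supremum, over all such problems, of the distance between a minimizer of $F_{\widehat W}$ and the minimizer of $F_W$. Its expectation may be read as an outer expectation.

\begin{corollary}[Optimal displacement and relative misfit]\label{cor:frozen}
Over sequential designs and PSD-valued estimators,
\[
 \inf\ \sup_{r\in\cP}\E\Dis(\widehat W,W(r))^2\asymp\Risk_2.
\]
If $S=0$, the operator-norm estimator of Theorem~\ref{thm:minimax} also satisfies
\begin{equation}\label{eq:relative}
 \sup_{r\in\cP}\E\sup_{e\ne0}\Bigl|\frac{e^T\widehat We}{e^TWe}-1\Bigr|^2\lesssim\Risk_2.
\end{equation}
\end{corollary}
\begin{proof}
As in \cite{Kh}, the variational inequalities at the two minimizers give
\[
 \mu\norm{\widehat z-z}_2\le\norm{De(\widehat z)^T(W-\widehat W)e(\widehat z)}_2.
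\]
Hence $\Dis(\widehat W,W)\le\norm{\widehat W-W}_2$.

Conversely, choose a unit vector $v$ such that $w=v^TWv$ and $\widehat w=v^T\widehat Wv$ differ by $\norm{\widehat W-W}_2$. Take $\mathcal Z=[0,1]$, $e(z)=(1-z)v$, and $\mathcal R(z)=z^2/2$. The minimizers are $w/(1+w)$ and $\widehat w/(1+\widehat w)$. Since $0<w\le1$, this gives $\Dis(\widehat W,W)\ge\frac16\min\{1,\norm{\widehat W-W}_2\}$. In operator norm the right side of \eqref{eq:decode} is at most $1/2$. The lower-bound proof therefore applies to this truncated loss.

For $S=0$, the matrices $W$ and $\widehat W=W(\widehat r)$ are within a factor $\Lambda^2$ in Loewner order. The relative error is thus at most $\Lambda^2$. Moreover,
\[
 W^{-1/2}(\widehat W-W)W^{-1/2}=\bigl(W^{-1/2}\widehat W^{1/2}\bigr)\,\widehat W^{1/2}\bigl(H(r)-H(\widehat r)\bigr)W^{1/2}.
\]
By \eqref{eq:halves} and \eqref{eq:res-upper}, this has operator norm $\lesssim kN_2(\widehat r-r)$. The upper-bound proof now yields \eqref{eq:relative}.
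\end{proof}

\begin{remark}[Calibration from the reconstruction data]
Both conclusions are uniform over residuals, so the residual may depend on the calibration readings. Suppose that the reconstruction data form one full session, that $S=0$, and that $\rho,\tau$ are fixed. Then the same session reproduces every oracle frozen misfit with root-mean-square relative error $O(m^{-1/6})$, without any further acquisition.
\end{remark}

\section{Spectral calibration and its barrier}\label{sec:equivariant}
\subsection{Orthogonally equivariant estimators}
In this section $\Sigma=\rho I$ and $S=s\rho^{-1}I$ with $0\le s\le\kappa$. Thus $W=w(H)$, where $w(t)=(1+t+st^2)^{-1}$. A symmetric-valued estimator based on $n$ sessions is \emph{equivariant} if
\[
 \widehat W(OX_1O^T,\dots,OX_nO^T)=O\,\widehat W(X_1,\dots,X_n)\,O^T
\]
for every orthogonal $O$. This class contains the projected cross-replicate estimator of \cite{Kh} and all eigenvalue shrinkage rules applied to the mean $\bar X$. Put
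\[
 \eta_0=\frac\tau\rho\sqrt{\frac mn},\qquad\eta=\min\{1,\eta_0\}.
\]
Then $\bar X/\rho=H+Z$, where $Z=\eta_0(\Gamma+\Gamma^T)/(2\sqrt m)$ and $\Gamma$ has independent standard normal entries. We use the bound
\begin{equation}\label{eq:gaussian}
 \mathbb P(\norm\Gamma_2>2\sqrt m+t)\le\exp(-t^2/2),\qquad t\ge0,
\end{equation}
from \cite[Theorem~II.13]{DS}. We write $A_+$ for the PSD projection of a symmetric matrix $A$.

\begin{theorem}[Best equivariant risk]\label{thm:equivariant}
For every $r\in\cP$ and every equivariant estimator,
\[
 \E\norm{\widehat W-W}_F^2\gtrsim\min\{k\eta^{3/2},\ m\eta^2\},\qquad
 \E\norm{\widehat W-W}_2^2\gtrsim\eta^2.
\]
A single equivariant estimator attains both orders, uniformly on $\cP$.
\end{theorem}
\begin{proof}
\emph{An information inequality.} We may assume that the risk is finite. The noise law is invariant under orthogonal conjugation, so the risk is unchanged if $H$ is replaced by $\operatorname{diag}(\lambda_i)$. Invariance under diagonal sign changes then gives $\E\widehat W=\operatorname{diag}(\mu_i)$ for some numbers $\mu_i$. Put $w_i=w(\lambda_i)$.

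Take $i,j$ with $\lambda_i\ne\lambda_j$, and rotate $H$ by an angle $\vartheta$ in the $(i,j)$ plane. The mean of $\widehat W_{ij}$ becomes $\pm(\mu_i-\mu_j)\sin\vartheta\cos\vartheta$. The $\chi^2$ divergence of the rotated data law from the original one is
\[
 \exp\{2m\eta_0^{-2}(\lambda_i-\lambda_j)^2\sin^2\vartheta\}-1.
\]
Cauchy--Schwarz, followed by $\vartheta\to0$, gives
\begin{equation}\label{eq:CR}
 \E\widehat W_{ij}^2\ge\frac{\eta^2(\mu_i-\mu_j)^2}{2m(\lambda_i-\lambda_j)^2}.
\end{equation}
Summing over pairs with distinct eigenvalues and applying Cauchy--Schwarz again,
\begin{align}
 \E\norm{\widehat W-W}_F^2
 &\ge\frac1m\sum_{i<j}\Bigl\{(\mu_i-w_i)^2+(\mu_j-w_j)^2+\frac{\eta^2(\mu_i-\mu_j)^2}{(\lambda_i-\lambda_j)^2}\Bigr\}\notag\\
 &\ge\frac1m\sum_{i<j}\frac{(w_i-w_j)^2}{2+(\lambda_i-\lambda_j)^2/\eta^2}.\label{eq:pairs}
\end{align}

\emph{Lower bounds.} By \eqref{eq:eigen}, there is $\epsilon_1\in(0,1/4)$, depending only on $\Lambda$, such that $\lambda_j\le\lambda_i/2$ for $i\le\epsilon_1m$ and $j>m/2$. If also $i\ge k$, then $\lambda_i\le\Lambda$ and $w_j-w_i\gtrsim\lambda_i$. For large $b_0$,
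\[
 i_*:=\min\{\epsilon_1m,\ 4k\eta^{-1/2}\}\ge4k.
\]
At least $i_*/2$ integers lie in $[k,i_*]$, and each has $\lambda_i\gtrsim\eta$. For these $i$ and all $j>m/2$, the summand in \eqref{eq:pairs} is $\gtrsim\eta^2$. The Frobenius risk is therefore $\gtrsim i_*\eta^2$, as claimed.

For the operator norm take $i=\lceil k\rceil$. There is a constant $\epsilon_2>0$ with $w_j-w_i\ge\epsilon_2$ for all $j>m/2$. If the risk is at least $\epsilon_2^2/16$, we are done. Otherwise $\abs{\mu_l-w_l}\le\epsilon_2/4$ for every $l$, so $\mu_j-\mu_i\ge\epsilon_2/2$ for $j>m/2$. Then \eqref{eq:CR} gives
\[
 \E\norm{\widehat W-W}_2^2\ge\sum_{j>m/2}\E\widehat W_{ij}^2\gtrsim\eta^2.
\]

\emph{Upper bounds.} If $\eta_0\ge1$, take $\widehat W=I$ and use \eqref{eq:diameter}. Otherwise $\eta=\eta_0$, and we take
\[
 \widehat W=w(\widehat H(Z)),\qquad\widehat H(Z):=(H+Z-4\eta I)_+=(\bar X/\rho-4\eta I)_+.
\]
By \eqref{eq:alg-upper}, it suffices to bound $\widehat H(Z)-H$. As $H+Z\succeq-\norm Z_2I$, we have $\norm{\widehat H(Z)-H}_2\le4\eta+2\norm Z_2$. With \eqref{eq:gaussian}, this gives operator risk $\lesssim\eta^2$ and Frobenius risk $\lesssim m\eta^2$.

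Let $Z_1$ be $Z$ with its eigenvalues clipped to $[-2\eta,2\eta]$. PSD projection is nonexpansive in Frobenius norm, so \eqref{eq:gaussian} yields
\[
 \E\norm{\widehat H(Z)-\widehat H(Z_1)}_F^2\le m\,\E(\norm Z_2-2\eta)_+^2\le2\eta^2.
\]
The rank of $\widehat H(Z_1)$ is at most $q=\#\{j:\lambda_j>2\eta\}\lesssim k\eta^{-1/2}$. All singular values of $\widehat H(Z_1)-H$ are at most $8\eta$, and the $(q+j)$th is at most $\lambda_j$. Hence
\[
 \norm{\widehat H(Z_1)-H}_F^2\le64q\eta^2+\sum_j\min\{8\eta,\lambda_j\}^2\lesssim k\eta^{3/2}.
\]
Since $\eta^2\le k\eta^{3/2}$, the proof is complete.
\end{proof}
The lower bound holds at each coefficient separately. It therefore applies even to a shrinkage rule tuned with knowledge of the true spectrum.

\subsection{The risk of PSD projection}
\begin{proposition}[Exact order for the projected mean]\label{prop:psd}
Let $\Sigma=\rho I$ and $S=0$, and put $\widehat W_+=(I+\bar X_+/\rho)^{-1}$. For every $r\in\cP$,
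\[
 \E\norm{\widehat W_+-W}_F^2\asymp m\eta^2,\qquad\E\norm{\widehat W_+-W}_2^2\asymp\eta^2.
\]
\end{proposition}
\begin{proof}
The inequality $\norm{\widehat W_+-W}_2\le\min\{1,2\norm Z_2\}$ and \eqref{eq:gaussian} give both upper bounds. Theorem~\ref{thm:equivariant} gives the operator lower bound.

By Wigner's theorem \cite[Theorem~2.1.1]{AGZ}, the empirical spectral law of $Z/\eta_0$ converges in probability to the semicircle law on $[-\sqrt2,\sqrt2]$. So there is an absolute constant $\epsilon_3\in(0,1)$ such that, for large $b_0$, at least $m/4$ eigenvalues of $Z$ exceed $\epsilon_3\eta$ with probability at least $1/2$. The same is then true of $H+Z$.

By \eqref{eq:eigen}, there is $C=C(\Lambda)$ such that $\eta\ge Cb^{-2}$ implies $\lambda_j\le\epsilon_3\eta/2$ for all $j>m/8$. In that case, on the event above, the ordered eigenvalues of $\widehat W_+$ and $W$ differ by $\gtrsim\eta$ for $m/8<j\le m/4$. The squared Frobenius distance between symmetric matrices dominates the sum of squared differences of their ordered eigenvalues, by the Hoffman--Wielandt inequality. Hence the risk is $\gtrsim m\eta^2$. If $\eta<Cb^{-2}$, then $m\eta^2\lesssim k\eta^{3/2}$, and Theorem~\ref{thm:equivariant} gives the same bound.
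\end{proof}
For fixed $\rho,\tau$ and $m\le n\le m^3$, the three Frobenius risks have orders
\[
 \underbrace{m^2/n}_{\text{PSD projection}},\qquad
 \underbrace{m^{5/4}/n^{3/4}}_{\text{best equivariant}},\qquad
 \underbrace{m^{1/2}/n}_{\text{minimax}}.
\]
Table~\ref{tab:sessions} follows from \eqref{eq:fixed}, Theorem~\ref{thm:equivariant}, and Proposition~\ref{prop:psd}.

\section{Limitations and open questions}
\paragraph{Model.}
The proofs use the one-dimensional formula \eqref{eq:green} and an equispaced array. They do not cover higher dimensions or Helmholtz Gram matrices. Sequential designs choose among point sources and receivers on this array; distributed excitations define a different experiment. We have not tracked the constants, so the results do not rank estimators at a small size such as the $m=8$ of the example in \cite{Kh}.

\paragraph{Noise.}
The lower bounds and the operator-norm upper bound are proved for independent Gaussian readings. The bound of \cite{Kh} allows arbitrary dependence within a session, and we claim no improvement at that level of generality.

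\paragraph{Reconstruction.}
Corollary~\ref{cor:frozen} concerns the distance to the oracle frozen minimizer, uniformly over normalized problems. For other problems the upper bound is multiplied by the stability constant, which may grow with $m$. For one prescribed low-dimensional residual, a faster rate may be possible.

\section{Conclusion}
In the one-dimensional reciprocal model, the inverse weight is controlled by local mean squares of the cumulative resistance. Under Gaussian readings this determines both minimax risks up to constants. A bounded noncommuting $S$ changes neither rate, and sequential allocation improves neither. At fixed $\rho$ and $\tau$, a denser array lowers the optimal operator-norm error from a single session to order $m^{-1/6}$. For scalar $\Sigma$ and $S$, every equivariant estimator needs $n/m\to\infty$ for that error to vanish.

\end{document}
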